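# Universal Approximation by Shallow Stochastic Feedforward Networks Requires Doubly Exponential Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a binary sigmoid stochastic feedforward network with one hidden layer of unlimited width approximates Markov kernels when its output weights are bounded by $B$. For a large number $n$ of output units, the worst-case error is $\Theta(1/\log^2B)$ for all $B$ between $4\ln^2n$ and $2^{2^{n/101}}$. It remains $(\log B)^{-2+o(1)}$ until $B$ reaches $2^{2^{n-o(n)}}$. Hence the weights of order $2^{2^n}$ in the known universal construction are necessary, up to the $o(n)$ term, for any number of hidden units. With two hidden layers, weights of order $n+\log(1/\varepsilon)$ approximate every distribution within $\varepsilon$.

## 1 Introduction

One sufficiently wide hidden layer allows a feedforward network to approximate any continuous function on a compact set (Cybenko, 1989; Hornik et al., 1989). Montúfar (2015) proved a stochastic counterpart: with $2^{k-1}(2^n-1)$ stochastic binary hidden units, a network approximates every Markov kernel from $k$ input bits to $n$ output bits. In his construction, the active hidden unit of largest index overrules all the others. The output weights therefore double from one unit to the next and reach order $2^{2^n}$.

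In a deterministic network large output weights are only a convenience, because a hidden unit can be replaced by many copies with small weights. Copies of a stochastic unit fire independently, so this replacement fails. Can additional width compensate for small weights in some other way?

We show that it cannot. At unlimited width, the worst-case error decays like $1/\log^2B$ in the weight bound $B$, and this exponent persists almost until the weights of Montúfar's construction become available. Reaching error $4^{-n}$ requires a weight whose integer part has $2^{n-o(n)}$ binary digits.

This also bears on two comparisons proposed by Montúfar (2015): shallow against deep networks, and directed against undirected ones. We give targets that networks with two hidden layers and restricted Boltzmann machines approximate to exponentially small error with polynomial size and polynomial weights. For the same accuracy, a shallow feedforward network of any size needs doubly exponential weights.

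The closest earlier result is due to Merkh and Montúfar (2022), who showed that deep stochastic networks approximate all kernels with parameters polynomial in $k$, $n$ and $\log(1/\varepsilon)$. Smirnov (2026) showed that deep networks represent all strictly positive distributions exactly. A single threshold gate can need exponential weights (Myhill and Kautz, 1961; Håstad, 1994), but there the function of the gate is prescribed, whereas a sampler is free to choose its hidden representation. The lower bounds of Martens et al. (2013) and Reinhart and De les Coves (2026) for Boltzmann machines concern networks of limited size. We know of no earlier lower bound on the weights of shallow stochastic networks that holds at every width.

Section 2 fixes the setting and Section 3 states the results. Section 4 gives the constructions. Section 5 develops tools for the lower bounds, which are proved in Sections 6 and 7. Section 8 lists what remains open.

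## 2 Settings

### 2.1 Shallow Stochastic Networks

Inputs $y$ lie in $\{0,1\}^k$ and hidden states $h$ in $\{0,1\}^m$. We write outputs as strings $x\in\{\pm1\}^n$. Let $\sigma(a)=1/(1+e^{-a})$, and let $\log$ denote the logarithm to base two.

Given $y$, the hidden units are independent. Unit $j$ is *active*, meaning $h_j=1$, with a probability $p_j$ that is the sigmoid of an affine function of $y$. Given $h$, the outputs are independent, with
$$\Pr(x_i\mid h)=\sigma\big(x_iS_i(h)\big),\qquad S(h)=b+\sum_{j=1}^m h_jw_j,\qquad b,w_j\in\mathbb R^n .$$

**Definition 1.** A network is *$B$-bounded* if $|w_{ji}|\le B$ for all $j$ and $i$. The width $m$, the first layer and the bias $b$ are unrestricted.

### 2.2 The Approximation Error

For a target $\pi$ and an approximation $q$, let $\operatorname{dist}(\pi,q)$ be either the total variation distance $\|\pi-q\|$ or the divergence $\sum_x\pi(x)\ln(\pi(x)/q(x))$. Statements about $\operatorname{dist}$ hold for both choices. In both cases,
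$$q\ge(1-\varepsilon)\pi\ \text{ and }\ \varepsilon\le\tfrac12\quad\Longrightarrow\quad\operatorname{dist}(\pi,q)\le2\varepsilon. \tag{1}$$

**Definition 2.** For $B>0$ let
$$\operatorname{err}_{k,n}(B)=\sup_P\,\inf_{P'}\,\max_y\,\operatorname{dist}\big(P(\cdot|y),P'(\cdot|y)\big),$$
where $P$ ranges over all Markov kernels and $P'$ over the kernels of $B$-bounded networks.

**Proposition 3.** *We have $\operatorname{err}_{k,n}(B)=\operatorname{err}_{0,n}(B)$ for all $k$.*

*Proof.* Every row of a $B$-bounded kernel is the output distribution of a $B$-bounded network without inputs. This gives "$\ge$".

Conversely, suppose that such a network is given for each input $y'$. Replace its bias by finitely many $B$-bounded units with activation probabilities tending to one. Place these networks side by side, as in Montúfar (2015, Section 4.1). Give unit $j$ in the block of $y'$ the pre-activation $\sigma^{-1}(p_j)-\alpha\|y-y'\|_1$, which is affine on $\{0,1\}^k$. As $\alpha\to\infty$, only the block of the actual input contributes. ∎

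From now on we take $k=0$, write $\operatorname{err}_n(B)$, and denote the output distribution by $q$.

### 2.3 Deterministic Targets

A deterministic map $g$ can be approximated arbitrarily well for every $B>0$. For each input $y'$, take many copies of a unit that detects $y'$ and has weight vector $Bg(y')$. Our lower bounds thus have no counterpart for deterministic maps.

## 3 Results

### 3.1 The Worst-Case Error

**Theorem 4.** *There are absolute constants $\gamma_1,\gamma_2>0$ such that, for all sufficiently large $n$ and all $B$ with $4\ln^2n\le B\le2^{2^{n/101}}$,*
$$\frac{\gamma_1}{\log^2B}\le\operatorname{err}_n(B)\le\frac{\gamma_2}{\log^2B}.$$
*The upper bound holds for all $B\ge4\ln^2n$.*

The next theorem locates the point at which this slow decay ends.

**Theorem 5.** *There is an absolute constant $\gamma$ such that, for all sufficiently large $n$,*
$$\operatorname{err}_n(B)\ge\frac{n^{-\gamma\sqrt n}}{\log^2B}\qquad\text{whenever}\quad1\le\log B\le2^n\,n^{-\gamma\sqrt n}.$$
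*On the other hand, $\operatorname{err}_n(B)\le2n\exp(-2^{-2^n}B)$ whenever the right side is at most one.*

Together, the theorems give $\operatorname{err}_n(B)=(\log B)^{-2+o(1)}$ as $n\to\infty$, uniformly for $B\ge4\ln^2n$ with $\log B\le2^nn^{-\gamma\sqrt n}$. The weight bound $B$ needed for worst-case error $4^{-n}$ satisfies
$$2^{\,n-O(\sqrt n\log n)}\le\log B\le2^n+O(\log n).$$

### 3.2 Individual Targets

A *code* is a subset of $\{\pm1\}^n$, and its elements are *words*. The following notion, also called $(2,2)$-separation, goes back to Friedman et al. (1969).

**Definition 6.** A code is *separating* if, for all words with $\{a,a'\}\cap\{c,c'\}=\emptyset$, some coordinate $i$ has $a_i=a_i'\ne c_i=c_i'$.

**Theorem 7.** *There are absolute constants $\gamma_3,M_0>0$ with the following property. Let $\pi$ be supported on a separating code of minimum Hamming distance at least $\delta n\ge2$, and let $\max_x\pi(x)\le1/K$. If a $B$-bounded network has $\operatorname{dist}(\pi,q)\le\varepsilon$, and $M=\min\{K,\varepsilon^{-1/2}\}\ge M_0$, then*
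$$\log B\ge\gamma_3\,\delta M-2.$$

For the uniform distribution on $K$ words, Section 4 gives a corresponding upper bound $\log B=O(M+\log\log(n/\varepsilon))$.

The hypotheses are typical. By a union bound, $K\le2^{n/25}$ uniformly random strings form a separating code of distance at least $n/4$ with probability tending to one. The theorem thus applies to the empirical distribution of almost every data set of that size.

### 3.3 Other Architectures

**Proposition 8.** *Measure errors in total variation, and let $0<\varepsilon<1/2$.*

1. *Every distribution on $\{\pm1\}^n$ is approximated within $\varepsilon$ by a network with two hidden layers and weights $O(n+\log(1/\varepsilon))$.*
2. *The uniform distribution on a linear code is approximated within $\varepsilon$ by a network with two hidden layers, $O(n^2)$ units and weights $O(\log(n/\varepsilon))$. It is also approximated within $\varepsilon$ by a restricted Boltzmann machine with $O(n^2)$ hidden units and parameters polynomial in $n$ and $\log(1/\varepsilon)$.*
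3. *There is an absolute $\varepsilon_0>0$ such that, for large $n$, some linear code has the following property. For all $\varepsilon\in[2^{-n/50},\varepsilon_0]$, approximating its uniform distribution within $\varepsilon$ with one hidden layer requires weights $2^{\Omega(\varepsilon^{-1/2})}$.*

### 3.4 Outline of the Proof

We show that an accurate network must contain a priority ordering like the one in Montúfar's construction.

- We find many *decisive* hidden units, each of which makes one particular word likely when it is active.
- We freeze the other units and select a large family of decisive units such that any three or fewer of them together produce a word of the code. Discarding bad triples produces the exponent in $\varepsilon^{-1/2}$.
- For a separating code, this family must be linearly ordered, with the highest active unit determining the output. Along the order the weights grow exponentially.
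- To reach the full range of Theorem 5 we use a much denser random code. There the ordering holds for most triples in suitable subfamilies, and we recover the growth by splitting the family recursively.

## 4 Sufficient Weights

We first record the error of the construction in Montúfar (2015, Section 4.2).

**Lemma 9.** *If $\pi$ has $K$ support points, then some limit $q$ of output distributions of $B$-bounded networks satisfies $q\ge\big(1-n\exp(-2^{-K}B)\big)\pi$.*

*Proof.* Let the support be $c_1,\dots,c_K$ and let $A=2^{-K}B$. Set $b=0$, $w_j=2^{j-1}Ac_j$ and $p_j=\pi(c_j)/\sum_{l\le j}\pi(c_l)$. The largest active index is $j$ with probability $\pi(c_j)$. In that event $c_{ji}S_i\ge A$ for all $i$, so the output is $c_j$ with probability at least $1-ne^{-A}$. ∎

For smaller weights we use a Poisson series that is usually dominated by its first term. It resembles the series representation of stable laws by LePage et al. (1981).

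**Lemma 10.** *For every $\pi$ and $B>1$, some limit $q$ of output distributions of $B$-bounded networks satisfies*
$$q\ge\Big(1-\frac{252}{\ln^2B}-ne^{-\sqrt B}\Big)\pi.$$

*Proof.* Let $A=\sqrt B$ and $L=\frac12\ln B$. We may assume $L\ge1$. The function
$$a(\tau)=A\big(\exp(Le^{-\tau/3})-1\big),\qquad\tau\ge0,$$
is decreasing, convex, integrable and at most $B$. Let $\tau_1<\tau_2<\cdots$ be a Poisson process of rate one. Let $X_1,X_2,\dots$ be independent samples from $\pi$, independent of the process, and put $S=\sum_ra(\tau_r)X_r$.

This vector is a limit in distribution of pre-activations of $B$-bounded networks. Indeed, for each integer $1\le g\le G^2$ and each support point $x$, take a unit with probability $\pi(x)/G$ and weight vector $a(g/G)x$, and let $G\to\infty$. The output probabilities converge because they are expectations of bounded continuous functions of $S$.

Let $R=\sum_{r\ge3}a(\tau_r)$. If $a(\tau_1)\ge a(\tau_2)+R+A$, then the output is $X_1$ with probability at least $1-ne^{-A}$. This event is independent of the $X_r$, so it remains to bound the probability that it fails.

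By convexity, failure implies $\tau_2-\tau_1<(R+A)/|a'(\tau_2)|$. The pair $(\tau_1,\tau_2)$ has density $e^{-\tau_2}$ on $0<\tau_1<\tau_2$. Given $\tau_2$, the variable $R$ is independent of $\tau_1$ and has mean $\int_{\tau_2}^\infty a$. The failure probability is therefore at most
$$\int_0^\infty e^{-\tau}\,\frac{A+\int_\tau^\infty a}{|a'(\tau)|}\,d\tau.$$
With $u=e^{-\tau/3}$ we have
$$|a'(\tau)|=\tfrac13ALue^{Lu},\qquad\int_\tau^\infty a=3A\sum_{r\ge1}\frac{(Lu)^r}{r\cdot r!}\le\frac{6Ae^{Lu}}{Lu}.$$
So the integral is at most
$$\int_0^13u^2\Big(\frac{3e^{-Lu}}{Lu}+\frac{18}{L^2u^2}\Big)du\le\frac9{L^3}+\frac{54}{L^2}\le\frac{252}{\ln^2B}.\qquad∎$$

By (1), Lemmas 9 and 10 prove the upper bounds in Theorems 5 and 4, respectively.

*Proof of Proposition 8, parts 1 and 2.* Consider a layered circuit of $N$ threshold gates with weights in $\{0,\pm1\}$ and margin $1/2$. Multiplying its parameters by $2\ln(2N/\varepsilon)$ gives sigmoid units that reproduce it with probability at least $1-\varepsilon/2$.

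For part 1, let the first hidden layer consist of $n+\lceil\log(2/\varepsilon)\rceil$ fair coins. Some function of these coins has distribution within $\varepsilon/2$ of the target. The second layer has one detector for each string of coins, and the output layer reads off the value of the function.

For a linear code, each output is a parity of at most $n$ fair coins. The parity of their sum $z$ is $\sum_{l\ge1}(-1)^{l+1}\mathbf 1\{z\ge l\}$. This gives a circuit of the above form with $O(n^2)$ gates.

A restricted Boltzmann machine represents distributions on $\{0,1\}^n$ whose logarithm is an affine function plus one term $\ln(1+e^{z(x)})$, with $z$ affine, per hidden unit. We encode parity checks by such terms, in the spirit of Martens et al. (2013). For integers $0\le z\le n$,
$$-\beta\,\mathbf 1\{z\text{ odd}\}=\sum_{1\le l\le n,\ l\text{ odd}}\big(4\beta(z-l)\big)_+-\beta z^2.$$
Sum this identity over at most $n$ checks defining the code, with $z$ the number of ones in the check.

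The quadratic part consists of linear terms and terms $-Jx_ix_{i'}$ with $0\le J\le2\beta n$. These can be represented exactly, since $\ln(1+e^{w(x_i-x_{i'})})$ equals $-2\ln\cosh(w/2)\,x_ix_{i'}$ plus an affine function. Now replace each term $(v)_+$ by $\ln(1+e^v)$. This changes the total by at most $n^2e^{-4\beta}$ on the code and by at most $n^2$ elsewhere. Taking $\beta=O(n^2+\log(1/\varepsilon))$ large enough proves the claim. ∎

## 5 Decisive Units and Priority Lists

Replacing $h_j$ by $1-h_j$ only changes the bias and the sign of $w_j$. We therefore assume $p_j\le1/2$ for all $j$. The *rate* of a set $J$ of units is $p(J)=\sum_{j\in J}p_j$.

Let $\pi$ be supported on a code $C$ of minimum distance at least two. A network *fits $\pi$ at level $M$* if
$$\max_x\pi(x)\le\frac1M,\qquad\|\pi-q\|\le\frac1M,\qquad q(C)\ge1-\frac1{M^2}.$$
If $\operatorname{dist}(\pi,q)\le\varepsilon$, this holds whenever $1\le M\le\min\{1/\max\pi,\ \varepsilon^{-1/2}\}$. For the divergence, use Pinsker's inequality and the bound $\operatorname{dist}(\pi,q)\ge-\ln q(C)$. Throughout Sections 5–7 we consider a network that fits at level $M$, and we put $\kappa=4/M$.

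### 5.1 Labels

For $z\in\mathbb R^n$ write $[z]=c$ if $c\in C$ and $c_iz_i\ge1$ for all $i$. Then $z$ is called *valid*. If there is no such $c$, write $[z]=*$.

**Lemma 11.** *There is a function $f$ of the hidden state with $f(h)\in\{[S(h)],*\}$, such that $\Pr(f=*)\le8/M^2$ and $\Pr(f=c)\le\frac43q(c)\le\kappa$ for all $c\in C$.*

*Proof.* Given $h$, the output is obtained from the sign vector $g$ of $S(h)$ by independent flips with probabilities $\beta_i=\sigma(-|S_i(h)|)\le1/2$. Put $f(h)=g$ if $g\in C$ and $\sum_i\beta_i\le1/4$. In that case $|S_i(h)|\ge\ln3>1$ for all $i$, and the output is $g$ with probability at least $3/4$. This gives the bound on $\Pr(f=c)$.

Otherwise put $f(h)=*$. We claim that then $\Pr(x\notin C\mid h)\ge1/8$, which gives the bound on $\Pr(f=*)$. The claim is clear if $\sum_i\beta_i\le1/4$, since then $g\notin C$.

In the remaining case, choose a set $I$ with $1/4\le\sum_{i\in I}\beta_i\le1/2$, and condition on the outputs outside $I$. The outcome with no flip in $I$ has probability at least $1/2$. The outcomes with exactly one flip in $I$ have total probability at least $1/8$. As $C$ has distance at least two, either the former or all of the latter lie outside $C$. ∎

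### 5.2 Selecting a Family of Units

A unit $j$ is *$\eta$-decisive* if $\Pr(f=c_j\mid h_j=1)\ge\eta$ for some word $c_j$. We fix one such word for each decisive unit.

Given a vector $s\in\mathbb R^n$ and a set $T$ of units, write $[T]=[s+\sum_{j\in T}w_j]$. We abbreviate $[\{j,l\}]$ to $[jl]$, and similarly for other sets. A family $\mathcal A$ of decisive units is *admissible* for $s$ if:

- $[T]\ne*$ for all $T\subseteq\mathcal A$ with $|T|\le3$;
- $[j]=c_j$ for all $j\in\mathcal A$;
- these words are distinct and differ from $[\emptyset]$.

In such a family, $j$ *beats* $l\ne j$ if $[jl]=c_j$.

**Lemma 12.** *Let $0<\eta\le1$ and $M\ge2^{12}\eta^{-4}$. If the $\eta$-decisive units have rate at least $\eta$, then for some $s$ there is an admissible family of at least $2^{-12}\eta^4M$ of them.*

*Proof.* The functions $\chi_j=(h_j-p_j)/\sqrt{p_j(1-p_j)}$ are orthonormal. If $j$ is decisive with word $c$, then
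$$\mathbb E\big[\mathbf 1\{f=c\}\chi_j\big]=\sqrt{\tfrac{p_j}{1-p_j}}\,\big(\Pr(f=c\mid h_j=1)-\Pr(f=c)\big)\ge\tfrac\eta2\sqrt{p_j}.$$
By Bessel's inequality, the decisive units with any given word have rate at most
$$\rho=\frac{4\kappa}{\eta^2}=\frac{16}{\eta^2M}\le\frac\eta4.$$
In particular, we can choose a set $J$ of decisive units with rate $\lambda\in[\eta/4,\eta/2]$.

Let $u$ be the state of the units outside $J$, and let $s(u)=b+\sum_{j\notin J}h_jw_j$. Put $J(u)=\{j\in J:[s(u)+w_j]=c_j\}$. Each $j\in J$ lies in $J(u)$ with probability at least $\eta-\lambda\ge\eta/2$. Hence $p(J(u))\ge\lambda\eta/4$ with probability at least $\eta/4$. By Lemma 11 we can fix $u$ such that
$$\mu:=p(J(u))\ge\frac{\eta^2}{16},\qquad\Pr(f=*\mid u)\le\frac{32}{\eta M^2}.$$
Set $s=s(u)$. A subset $T\subseteq J$ is the set of active units in $J$ with probability at least $\frac12\prod_{j\in T}p_j$. Therefore
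$$\sum_{T\subseteq J:\ [T]=*}\ \prod_{j\in T}p_j\le\frac{64}{\eta M^2}<1. \tag{2}$$
In particular, $[\emptyset]\ne*$.

We now use the deletion method. Let $\tau=\eta^2M/64\ge1$, so that $\tau\rho=1/4$. Select each $j\in J(u)$ independently with probability $\tau p_j$. The expected number of selected units is $\tau\mu$. The expected number of selected pairs with the same word is at most $\tau^2\mu\rho/2=\tau\mu/8$. By (2), the expected number of selected pairs and triples $T$ with $[T]=*$ is at most
$$\frac{64\tau^3}{\eta M^2}=\frac{\tau\eta^3}{64}\le\frac{\tau\mu}4.$$
Delete one unit from each of these pairs and triples. For some outcome, at least $\tau\mu/2\ge2^{-11}\eta^4M$ units remain. At most one of them has the word $[\emptyset]$, and we delete it as well. ∎

### 5.3 Growth of the Weights

A *priority list* is a linearly ordered admissible family in which $[T]=c_{\max T}$ whenever $1\le|T|\le3$. The next lemma is a form of the classical argument that decision lists need exponential weights (cf. Myhill and Kautz, 1961).

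**Lemma 13.** *Let $j_1<\dots<j_r$ be members of a priority list whose words alternate in sign in coordinate $i$. Put $g_a=|w_{j_ai}-w_{j_{a-1}i}|$. Then $g_a\ge2$ for $2\le a\le r$, and $g_a\ge2g_{a-4}$ for $6\le a\le r$.*

*Proof.* Write $z_a=w_{j_ai}$ and $e_a=c_{j_ai}$. Since $e_a(s_i+z_a)\ge1$ and $e_{a-1}=-e_a$, we have $g_a=e_a(z_a-z_{a-1})\ge2$. For $a\ge6$, the priority property gives
$$e_a(s_i+z_a+z_{a-3}+z_{a-5})\ge1,\qquad-e_a(s_i+z_{a-1}+z_{a-2}+z_{a-4})\ge1.$$
Adding these yields $g_a\ge g_{a-2}+g_{a-4}$. The same inequalities without $z_{a-5}$ and $z_{a-4}$ yield $g_a\ge g_{a-2}$ for $a\ge4$. The claim follows. ∎

## 6 Necessary Weights for Separating Codes

Let $C$ be separating. For valid vectors $z_1,\dots,z_4$,
$$z_1+z_2=z_3+z_4\quad\Longrightarrow\quad\{[z_1],[z_2]\}\cap\{[z_3],[z_4]\}\ne\emptyset. \tag{3}$$
Otherwise the two sides of the equation would have opposite signs in a separating coordinate.

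### 6.1 The Hidden Layer

We compare the stability of $f$ under resampling with the smallness of its level sets. Lovett and Viola (2012) used this comparison to show that small bounded-depth circuits cannot sample good codes. Here the random bits can be very biased, and the comparison locates decisive units.

**Lemma 14.** *Let $\eta=1/100$. If $M$ exceeds an absolute constant, then the $\eta$-decisive units have rate at least $\eta$.*

*Proof.* Split the hidden units into a uniformly random subset $J$ and its complement. Let $(u,v)$ and $(u',v')$ be two independent hidden states, written according to this split. Then
$$S(u,v)+S(u',v')=S(u,v')+S(u',v).$$
View the four states as the corners of a rectangle. By Lemma 11 and (3), with probability at least $1-32/M^2$ the function $f$ takes the same value in $C$ at both ends of some side.

Each side has this property with the same probability $a$. The events for the two sides that change $v$ to $v'$ are independent and equally likely given $(J,v,v')$. Their union thus has probability at most $2a-a^2$, and likewise for the other two sides. Hence $2(2a-a^2)\ge1-32/M^2$, which gives $a\ge0.29$ for large $M$.

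Expand $f_c=\mathbf 1\{f=c\}$ in the orthonormal basis $\prod_{j\in T}\chi_j$. We obtain
$$a=\sum_{c\in C}\sum_T2^{-|T|}\hat f_c(T)^2\le\kappa+\frac14+\frac14\sum_{c,j}\hat f_c(\{j\})^2.$$
So $\sum_{c,j}\hat f_c(\{j\})^2\ge0.15$ for large $M$. The terms of this sum are
$$\hat f_c(\{j\})^2=p_j(1-p_j)\,\Delta_j(c)^2,\qquad\Delta_j(c)=\Pr(f=c\mid h_j=1)-\Pr(f=c\mid h_j=0).$$

If $j$ is not decisive, then $|\Delta_j(c)|\le\max\{\eta,2\kappa\}=\eta$. Fix $c$ and let $\alpha=\Pr(f=c)$. Let $Y=\sum_j\Delta_j(c)(h_j-p_j)$, summed over the units that are not decisive. Their contribution for this $c$ is
$$V=\mathbb E Y^2=\mathbb E[f_cY]\le\alpha\le\kappa.$$
By independence, $\mathbb EY^4\le3V^2+\eta^2V$. Hölder's inequality gives $V^4\le\alpha^3(3V^2+\eta^2V)$, so $V\le\alpha(3\kappa+\eta^2)^{1/3}$. Summing over $c$, these units contribute at most $0.05$ for large $M$.

A decisive unit $j$ contributes at most $2p_j$. The decisive units therefore have rate at least $0.05$. ∎

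### 6.2 The Output Layer

**Lemma 15.** *Every admissible family can be ordered as a priority list.*

*Proof.* Apply (3) to $s+(s+w_j+w_l)=(s+w_j)+(s+w_l)$. Since $[\emptyset]\notin\{c_j,c_l\}$, one of $j,l$ beats the other. In the same way, for distinct $j,l,r$,
$$[jlr]\in\{c_j,[lr]\}\cap\{c_l,[jr]\}\cap\{c_r,[jl]\}.$$
If the three units beat each other cyclically, this intersection is empty. So beating is a linear order. If $j$ beats $l$ and $l$ beats $r$, the intersection is $\{c_j\}$. ∎

*Proof of Theorem 7.* For large $M_0$, Lemmas 14, 12 and 15 give a priority list of length $N\ge2^{-12}10^{-8}M\ge2$. Consecutive words differ in at least $\delta n$ coordinates. Some coordinate therefore changes sign at least $\delta(N-1)$ times, and so it alternates along a subsequence of length $r\ge\max\{2,\delta N\}$. Lemma 13 gives $2B\ge2\cdot2^{\lfloor(r-2)/4\rfloor}$. Hence $\log B\ge(\delta N-5)/4$. ∎

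**Lemma 16.** *For large $n$ there is a separating linear code with $2^{\lfloor n/100\rfloor}$ words and distance at least $7n/16$.*

*Proof.* In our notation, a linear code is a group under coordinatewise multiplication. Choose $\lfloor n/100\rfloor$ generators at random. By Hoeffding's inequality, all their nonempty products have coordinate average in $[-1/8,1/8]$, except with probability at most $2^{n/100}\cdot2e^{-n/128}=o(1)$. This gives the size and the distance.

For $\{a,a'\}\cap\{c,c'\}=\emptyset$, the fraction of separating coordinates is the coordinate average of
$$\tfrac18\big(1+aa'+cc'+aa'cc'-ac-ac'-a'c-a'c'\big).$$
Each of the last seven signed terms has average at least $-1/8$, so the fraction is positive. ∎

*Proof of Theorem 4 and of Proposition 8, part 3.* Apply Theorem 7 to the uniform distribution on this code. Part 3 of the proposition is immediate.

For Theorem 4, let $M$ be a sufficiently large constant multiple of $\log B$. If $\log B\le2^{n/101}$ and $n$ is large, then $M\le|C|$. Theorem 7 now excludes error at most $M^{-2}$. The upper bound was proved in Section 4. ∎

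## 7 Necessary Weights for Dense Codes

In this section $n$ is sufficiently large, and
$$d=\lceil\sqrt n\,\rceil,\qquad t=n^{28},\qquad\theta=t^{-11},\qquad\eta=\theta/2.$$

### 7.1 The Target

Property (c) below takes the place of separation. It says that a sum of independent vectors can land in the code often only if a single summand can make some word likely.

**Lemma 17.** *There is a code $C$ with $|C|\ge2^{n-1}n^{-3d}$ and the following properties.*

*(a) Its minimum distance is at least $2d$.*

*(b) Every subcube with $d$ fixed coordinates contains at most $4\cdot2^{-d}|C|$ words.*

*(c) Let $\xi_1,\dots,\xi_{t'}$, with $1\le t'\le t$, be independent random variables with finite ranges. Let $v_a(\xi_a)\in\mathbb R^n$, and let $F$ be a function of these variables with $F\in\{[\sum_av_a(\xi_a)],*\}$. If $\Pr(F=c\mid\xi_a=z)\le\theta$ for all $c\in C$, all $a$ and all possible values $z$, then $\Pr(F\ne*)\le1/t$.*

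*Proof.* Keep each string independently with probability $\rho=n^{-3d}$. By Chernoff's bound, with probability $1-o(1)$ at least $\frac34\rho2^n$ strings are kept, and each subcube in (b) contains at most $2\rho2^{n-d}$ of them.

Delete every kept string that has another kept string at distance less than $2d$. The expected number of deletions is at most $\rho2^n\cdot\rho n^{2d}=o(\rho2^n)$. With probability $1-o(1)$, the remaining set $C$ has the stated size and satisfies (a) and (b).

Choose a prime $Q\in[t^5,2t^5]$. For vectors $v_{a,\alpha}\in\mathbb R^n$, indexed by $1\le a\le t$ and $\alpha\in\mathbb F_Q$, consider the $Q^2$ sums
$$z_{\alpha,\beta}=\sum_{a=1}^tv_{a,\,\alpha+a\beta},\qquad(\alpha,\beta)\in\mathbb F_Q^2.$$
We claim that, with probability $1-o(1)$, for every choice of the vectors at most $R=\lceil3ntQ\log Q\rceil$ words of $C$ occur among the $[z_{\alpha,\beta}]$.

A small perturbation makes all coordinates of all sums nonzero and preserves the signs of the valid sums. In each coordinate, the signs are determined by a region of an arrangement of $Q^2$ hyperplanes in $\mathbb R^{tQ}$. There are at most $(Q^2+1)^{tQ}$ such regions. Hence the set of sign vectors is one of at most $(Q^2+1)^{ntQ}$ fixed sets, each of size at most $Q^2$. Any one of these contains $R$ kept strings with probability at most $(Q^2\rho)^R\le2^{-R}$. A union bound proves the claim. Fix $C$ with all these properties.

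To prove (c), add constant variables with zero vectors so that $t'=t$. Take independent copies $\xi_{a,\alpha}$ of each $\xi_a$. In the cell $(\alpha,\beta)$, evaluate $F$ at $(\xi_{a,\alpha+a\beta})_{a\le t}$. Two distinct cells share at most one argument. They therefore carry the same word of $C$ with probability at most $\theta\le Q^{-2}$.

Let $X$ count the cells with $F\ne*$. Let $Y$ count the ordered pairs of such cells, equal or not, that carry the same word. The Cauchy–Schwarz inequality gives $X^2\le RY$, and $\mathbb EY\le2Q^2$. Thus
$$\Pr(F\ne*)^2=\frac{(\mathbb EX)^2}{Q^4}\le\frac{2R}{Q^2}\le\frac1{t^2}.\qquad∎$$

For the rest of the section, $\pi$ is the uniform distribution on $C$, and $M\ge2^d$.

### 7.2 The Hidden Layer

We use the following concentration inequality (Esseen, 1968; Petrov, 1975, Chapter III). There is an absolute constant $A_0$ such that, for independent real random variables $X_j$ with independent copies $X_j'$, and every $\ell>0$,
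$$\sup_z\Pr\Big(z\le\sum_jX_j\le z+\ell\Big)\le A_0\Big(\sum_j\mathbb E\min\big\{(X_j-X_j')^2/\ell^2,\,1\big\}\Big)^{-1/2}. \tag{4}$$
It lets us group an unlimited number of units into polynomially many parts. The division into large and small weights is in the spirit of Servedio (2007).

**Lemma 18.** *The $\eta$-decisive units have rate at least $\eta$. For each decisive unit $j$, the set $D_j=\{i:c_{ji}w_{ji}<1\}$ has fewer than $d$ elements.*

*Proof.* Let $\nu_j=p_j(1-p_j)$. For each coordinate $i$, put $\ell_i=0$ if $\sum_{j:w_{ji}\ne0}\nu_j<n^{12}$. Otherwise choose $\ell_i>0$, by continuity, such that
$$\sum_j\nu_j\min\{w_{ji}^2/\ell_i^2,\,1\}=n^{12}.$$
Let $I=\{i:\ell_i>0\}$. By (4) and a union bound, with probability $1-O(1/n)$,
$$|S_i(h)|>n^4\ell_i\quad\text{for all }i\in I. \tag{5}$$
Call unit $j$ *large* if $|w_{ji}|>\ell_i$ for some $i$, and *small* otherwise.

The large units have rate at most $2n^{13}$. Put each large unit with $p_j>n^{-14}$ in a part of its own. Group the other large units greedily into parts of rate at most $2n^{-14}$. This creates $O(n^{27})$ parts. With probability at least $1-4/n$, none of them contains two active units.

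Small units have weight zero outside $I$. Give a small unit the load $\nu_j\sum_{i\in I}w_{ji}^2/\ell_i^2\le n$. The total load is at most $n^{13}$, so these units can be grouped into at most $n^{12}+1$ parts of load at most $2n$. For such a part $G$ and $i\in I$, let
$$Y_{G,i}=\sum_{j\in G}(h_j-p_j)\,w_{ji}/\ell_i.$$
The summands are independent, centered and bounded by one, so $\sum_{i\in I}\mathbb EY_{G,i}^4\le3(2n)^2+2n$. Call a state of $G$ *quiet* if $|Y_{G,i}|\le n^4/2$ for all $i\in I$. By Markov's inequality, all parts of small units are quiet with probability $1-O(n^{-2})$. Altogether there are at most $t$ parts.

Suppose that the decisive units have rate less than $\eta$. Let $F=f$ if the following conditions hold, and $F=*$ otherwise:

- inequality (5) holds;
- no decisive unit is active;
- no part of large units contains two active units;
- all parts of small units are quiet.

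Then $\Pr(F\ne*)=1-o(1)$. We verify the hypothesis of Lemma 17(c), with $\xi_a$ the state of the $a$-th part. Only three kinds of states $z$ allow $F\ne*$.

1. *A part of large units with no active unit.* This state has probability at least $1/2$, so $\Pr(F=c\mid\xi_a=z)\le2\kappa\le\theta$.
2. *A part of large units whose only active unit $j$ is not decisive.* Given $h_j=1$, this state has probability at least $1/2$. So $\Pr(F=c\mid\xi_a=z)\le2\Pr(f=c\mid h_j=1)\le\theta$.
3. *A part of small units in a quiet state.* If $F=c$, then by (5) replacing $z$ by any other quiet state leaves the sign vector of $S$ equal to $c$. Quiet states have total probability at least $1/2$. So $\Pr(F=c\mid\xi_a=z)\le2\Pr(f\in\{c,*\})\le2(\kappa+8/M^2)\le\theta$.

Lemma 17(c) now gives $\Pr(F\ne*)\le1/t$, a contradiction.

For the second claim, suppose that $D_j$ contains $d$ coordinates. Let $Z$ be the subcube of strings that agree with $c_j$ on them. With probability at least $\eta/2$, we have $h_j=0$ and activating $j$ would give $f=c_j$. In that event $c_{ji}S_i(h)\ge1-c_{ji}w_{ji}>0$ for all $i\in D_j$, so $f(h)\in Z\cup\{*\}$. By Lemmas 11 and 17(b), the latter has probability at most
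$$\tfrac43\big(4\cdot2^{-d}+1/M\big)+8/M^2<\eta/2.$$
This is a contradiction. ∎

### 7.3 The Output Layer

An admissible family is *aligned* if its members have the same set $D_j=D$ and their words agree on $D$. A coordinate is *mixed* in a family if both signs occur there among the words of its members. Let $\operatorname{mix}(\mathcal A)$ be the number of mixed coordinates.

An aligned family $\mathcal A$ is *regular* if every subfamily $\mathcal A'$ with $\operatorname{mix}(\mathcal A')\le\operatorname{mix}(\mathcal A)-d$ has $|\mathcal A'|\le\theta|\mathcal A|$.

**Lemma 19.** *Let $\mathcal A$ be regular with $|\mathcal A|\ge t$.*

*(i) It contains a priority list of length $10n$.*

*(ii) There is a $j\in\mathcal A$ such that the family $\mathcal U$ of members that beat $j$ and the family $\mathcal V$ of members beaten by $j$ satisfy*
$$|\mathcal U|+|\mathcal V|\ge(1-1/n)|\mathcal A|,\qquad|\mathcal U|,|\mathcal V|\le0.9\,|\mathcal A|.$$

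*Proof.* Let $j,l$ be independent uniform members of $\mathcal A$. Put $F(j,l)=[jl]$ if $j\ne l$ and $[jl]\notin\{c_j,c_l\}$. Otherwise put $F(j,l)=*$.

Fix $j$ and a word $g$ for which $\mathcal A'=\{l:F(j,l)=g\}$ is nonempty. Then $g\ne c_j$, so by Lemma 17(a) the two words differ in at least $d$ coordinates outside $D$. Let $i$ be such a coordinate and let $l\in\mathcal A'$. Adding $w_l$ to $s+w_j$ changes the $i$-th sign to $g_i$, so $g_iw_{li}>0$. As $i\notin D$, we get $c_{li}=g_i$.

These coordinates are thus mixed in $\mathcal A$ but not in $\mathcal A'$, and regularity gives $|\mathcal A'|\le\theta|\mathcal A|$. The same holds with $j$ and $l$ exchanged. Lemma 17(c) yields $\Pr(F\ne*)\le1/t$. Accounting for the event $j=l$, we obtain
$$\Pr(\text{one of }j,l\text{ beats the other})\ge1-2/t. \tag{6}$$

Next fix $r\in\mathcal A$. Put $F_r(j,l)=[rjl]$ if $r,j,l$ are distinct and
$$[rj]\in\{c_r,c_j\},\qquad[rl]\in\{c_r,c_l\},\qquad[rjl]\notin\{[rj],[rl]\}.$$
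Otherwise put $F_r(j,l)=*$. The preceding argument applies with $s+w_r$ in place of $s$ and $[rj]$ in place of $c_j$, because $[rj]$ is the word of a member of $\mathcal A$. Hence $\Pr(F_r\ne*)\le1/t$.

Now take three independent uniform members $j,l,r$. With probability at least $1-9/t$, they are distinct, each pair has a winner, and
$$[jlr]\in\{[jl],[jr]\}\cap\{[lj],[lr]\}\cap\{[rj],[rl]\}.$$
This intersection is empty for a cyclic triple. So one member beats the other two, and $[jlr]$ is its word. Since $9(10n)^3/t<1$, with positive probability this holds for all triples in a sample of $10n$ members. This proves (i).

By (6) and Markov's inequality, the first inequality in (ii) fails for at most a fraction $2n/t$ of the members $j$. Let $X$ be the set of members that beat more than $0.9|\mathcal A|$ others. Counting their wins gives
$$0.9\,|\mathcal A||X|\le\tfrac12|X|^2+|X|\,(|\mathcal A|-|X|),$$
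so $|X|\le|\mathcal A|/5$. The same bound holds for the members beaten by more than $0.9|\mathcal A|$ others. Some $j$ avoids all three exceptional sets. ∎

It remains to add up the growth of the weights over many short priority lists. For an aligned family, put
$$\omega(\mathcal A)=\theta^{\operatorname{mix}(\mathcal A)/d}\,|\mathcal A|/t.$$

**Proposition 20.** *If a $B$-bounded network has an aligned family $\mathcal A_0$ with $\omega(\mathcal A_0)\ge1$, then $n\log(2B)\ge2^{-25}\,\omega(\mathcal A_0)$.*

*Proof.* For $j\in\mathcal A_0$ and $i\notin D$, define the *height*
$$H_{ji}=c_{ji}\big(w_{ji}+s_i/2\big).$$
It is the mean of $c_{ji}w_{ji}$ and $c_{ji}(s_i+w_{ji})$, so $H_{ji}\ge1$. If $c_{ji}\ne c_{li}$, then
$$H_{ji}+H_{li}=|w_{ji}-w_{li}|\le2B,\qquad H_{ji}-H_{li}=c_{ji}(s_i+w_{ji}+w_{li}). \tag{7}$$
In particular, if $j$ beats $l$, then $j$ is higher than $l$ in every coordinate where their words differ.

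Let $\mathcal A\subseteq\mathcal A_0$, and let $i$ be mixed in $\mathcal A$. For each sign, take the open interval between the least and greatest heights of the members with that sign in coordinate $i$. Let $I_i(\mathcal A)\subseteq(1,2B)$ be the intersection of these two intervals. For other coordinates put $I_i(\mathcal A)=\emptyset$. Define
$$\Psi(\mathcal A)=\sum_{i=1}^n\int_{I_i(\mathcal A)}\frac{dz}{z\ln2}\ \le\ n\log(2B).$$
This quantity is monotone under inclusion. If $\mathcal A$ is regular and $|\mathcal A|\ge t$, it has two further properties.

First, $\Psi(\mathcal A)\ge1$. In the list from Lemma 19(i), some coordinate $i$ alternates along 11 members. By (7), their heights satisfy $H_1<\dots<H_{11}$, and Lemma 13 gives $H_{10}+H_9\ge4(H_2+H_1)$. Hence $H_{10}\ge2H_2$. The claim follows because $(H_2,H_{10})\subseteq I_i(\mathcal A)$.

Second, $\Psi(\mathcal A)\ge\Psi(\mathcal U)+\Psi(\mathcal V)$ for $j,\mathcal U,\mathcal V$ as in Lemma 19(ii). To see this, consider the members with sign $-c_{ji}$ in a coordinate $i\notin D$. Those in $\mathcal U$ are higher than $j$, and those in $\mathcal V$ are lower. So $I_i(\mathcal U)$ and $I_i(\mathcal V)$ are disjoint subsets of $I_i(\mathcal A)$.

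Let $\alpha=1-20/n$. We prove by induction on $|\mathcal A|$ that
$$\omega(\mathcal A)\ge1\quad\Longrightarrow\quad\Psi(\mathcal A)\ge\omega(\mathcal A)^\alpha/20.$$
If $\mathcal A$ is not regular, it has a proper subfamily $\mathcal A'$ with $\omega(\mathcal A')\ge\omega(\mathcal A)$. The claim then follows by induction and monotonicity.

Suppose that $\mathcal A$ is regular. Since $\omega(\mathcal A)\ge1$, we have $|\mathcal A|\ge t$. If $\omega(\mathcal A)\le20$, the first property suffices. Otherwise write $|\mathcal U|=u|\mathcal A|$ and $|\mathcal V|=v|\mathcal A|$, and note that $u,v\ge0.1-1/n\ge1/20$. Then $\omega(\mathcal U)\ge u\,\omega(\mathcal A)\ge1$ and $\omega(\mathcal V)\ge v\,\omega(\mathcal A)\ge1$. The claim follows from the second property and the induction hypothesis, because
$$u^\alpha+v^\alpha\ge(u+v)\,0.9^{-20/n}\ge(1-1/n)(1+2/n)\ge1.$$

Finally, $\omega(\mathcal A_0)\le2^n$, so $\omega(\mathcal A_0)^\alpha\ge2^{-20}\omega(\mathcal A_0)$. ∎

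*Proof of Theorem 5.* Suppose that a $B$-bounded network fits $\pi$ at level $M\ge2^d$. Lemmas 18 and 12 give an admissible family of size at least $2^{-12}\eta^4M$. There are at most $(2n)^d$ choices of a set $D$ with $|D|<d$ together with signs on $D$. Hence some aligned subfamily $\mathcal A_0$ satisfies
$$\omega(\mathcal A_0)\ge\frac{\theta^{n/d}\,\eta^4}{2^{12}\,t\,(2n)^d}\,M\ge n^{-\gamma_0\sqrt n}M,$$
where $\gamma_0\ge1$ is an absolute constant. For
$$M=2^{26}\,n^{\gamma_0\sqrt n+1}\log(2B),$$
this contradicts Proposition 20.

If $\gamma$ is large enough and $1\le\log B\le2^nn^{-\gamma\sqrt n}$, then this $M$ lies between $2^d$ and $|C|$. A network with error at most $M^{-2}$ would fit $\pi$ at level $M$. Therefore $\operatorname{err}_n(B)\ge M^{-2}\ge n^{-\gamma\sqrt n}/\log^2B$. The upper bound was proved in Section 4. ∎

## 8 Conclusions

The size of the output weights limits the accuracy of a shallow stochastic network at every width. The worst-case error decays like the inverse square of the number of digits in the largest weight, and this exponent persists until that number is $2^{n-o(n)}$. A second hidden layer removes the obstruction.

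The lower bounds use only that the hidden units are binary and independent given the input. They therefore hold for any hidden activation function and after any deterministic preprocessing of the input.

The results are asymptotic, and we have not optimized the constants. We do not know whether the factor $n^{O(\sqrt n)}$ in Theorem 5 can be replaced by a polynomial in $n$. The target in that theorem comes from a random construction. It remains open whether an explicit target, such as the uniform distribution on strings of even parity, requires equally large weights.
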